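# Critical moments in verification theorems for controlled semimartingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much integrability a verification theorem must demand of the policies when drift, volatility and jump measure are chosen from an arbitrary state-independent set. The discount rate is constant, and one plus the running cost is comparable to $1+|x|^p$ plus a cost of the action, $p\ge2$. In this setting no moment of the drift is needed once the noise has a $p$th moment. For continuous processes on the line, a first moment of the noise is enough, and this is sharp. In every other case the exponent $p$ cannot be lowered. We construct a scalar jump problem and a planar problem without jumps in which policies having all moments below $p$ reach arbitrarily small cost, although the value over policies with a $p$th moment is positive.

*Keywords:* verification theorem, semimartingale characteristics, uniform integrability, Lavrentiev gap.

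## 1. Introduction

Hernández-Hernández, Jacka and Mijatović [7] proved verification theorems for a control model in which the whole Lévy triplet is at the controller's disposal. With a constant discount rate $q>0$, the problem is to minimise
$$J^\alpha(x):=\mathbb E\int_0^\infty e^{-qt}f(X_t,\alpha_t)\,dt,\qquad X_0=x\in\mathbb R^n.$$
An action $a=(\sigma,\nu,\mu)$ from a fixed set $A$ acts through the operator
$$L^ag(x):=\mu\cdot\nabla g(x)+\tfrac12\operatorname{Tr}\big(\sigma^T\mathrm Hg(x)\,\sigma\big)+\int\big(g(x+y)-g(x)-y\cdot\nabla g(x)\big)\nu(dy).$$

As $A$ may be unbounded, a solution $\phi$ of the Hamilton–Jacobi–Bellman (HJB) equation yields only a local submartingale. Theorem 5.13 of [7] therefore assumes a uniform integrability condition, (UI). Theorem 6.2 of [7] replaces it by moment conditions, (H3), on the drift and on the noise. If $\phi$ grows like $|x|^p$, these require a $p$th moment of the noise. We ask how far they can be weakened.

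Hypotheses of this kind persist in related work. The HJB characterisations for sets of triplets in [12] and [1] use boundedness conditions. The recent verification theorem [2, Theorem 4.1] assumes that $\sup_{t\le T}|\phi(X_t)|$ is integrable. Some hypothesis is necessary because of doubling strategies [5], but the classical ones produce continuous local martingales whose maximum is not even integrable (cf. [3]). They say nothing about exponents between $1$ and $p$. A different gap, between singular and absolutely continuous controls, appears in [6]. We know of no earlier determination of the critical exponent.

The question has content because of two features of the problems we consider. Every action is available at every state. Moreover, up to constants, the cost separates into $|x|^p$ and a cost of the action (condition (C) below). Thus one cannot prescribe a badly behaved diffusion and penalise every departure from it. Any action introduced to build a counterexample can also be used elsewhere by a well-behaved policy.

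Under (C), we prove the following.

i) *The drift is irrelevant.* A $p$th moment of the noise and a finite cost imply (UI) (Theorem 4.1).

ii) *Continuous scalar processes.* Here the critical moment of the noise is $1$, whatever the value of $p$ (Theorem 4.2).

iii) *Jumps.* With jumps the critical moment is $p$, already on the line. No Orlicz moment of $\sup_t|X_t|$ of order $o(t^p)$ can replace it (Theorem 5.1).

iv) *Continuous processes in higher dimensions.* Without jumps, the critical moment is again $p$ as soon as $n\ge2$ (Theorem 5.2). This is our main construction.

Several tools are borrowed. The proof of i) uses a decoupled copy of the noise, as in [10]. Smoothing subsolutions by convolution is a standard device, see [9]. The policies in iii) and iv) are relatives of doubling strategies, and their organisation into levels resembles the staircase laminates of [4].

Sections 2 and 3 fix the notation and the setting. Section 4 states the positive results and Section 5 the examples. Section 6 lists some questions left open. All proofs are in the appendices.

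## 2. Notation

Throughout, $p\ge2$ and $q>0$ are fixed. We write $\mathrm Hg$ for the Hessian of $g$ and $\|\sigma\|$ for the Frobenius norm of an $n\times n$ matrix. The set $\mathcal M_p$ consists of the measures $\nu$ on $\mathbb R^n\setminus\{0\}$ with $\int|y|^2\vee|y|^p\,\nu(dy)<\infty$. For a process $M$, put $M_T^*:=\sup_{t\le T}|M_t|$. The letter $W$ denotes a scalar Brownian motion, and $C$ a finite constant that may change from line to line.

## 3. Stochastic control setting

The *action set* $A$ is a non-empty set of triplets $(\sigma,\nu,\mu)\in\mathbb R^{n\times n}\times\mathcal M_p\times\mathbb R^n$. As in Example 1 of [7], it need not be open. The problem has *no jumps* if $\nu=0$ throughout $A$.

A *policy* started at $x$ is a progressively measurable $A$-valued process $\alpha_t=(\sigma_t,\nu_t,\mu_t)$ on some filtered probability space, together with a process
$$X_t=x+\int_0^t\mu_s\,ds+M_t.$$
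Here $M$ is a local martingale with $M_0=0$. Its continuous part has covariation $\int\sigma_t\sigma_t^T\,dt$, and its jump measure has compensator $dt\,\nu_t(dy)$. We require $|\mu_t|+\|\sigma_t\|^2+\int|y|^2\vee|y|^p\,\nu_t(dy)$ to be a.s. locally integrable in $t$. The admissible pairs of [7] have this form [7, Section 4]. The policies in our examples are càdlàg, as required there.

The running cost $f\ge0$ is measurable. Our assumption on it is:

**(C)** There are $K\ge1$ and a measurable $c:A\to[0,\infty)$ such that
$$K^{-1}w\le1+f\le Kw,\qquad\text{where } w(x,a):=1+|x|^p+c(a).$$

**Definition 3.1.** A *subsolution* is a function $\phi\in C^2(\mathbb R^n)$ with $0\le\phi\le C(1+|x|^p)$ and
$$\inf_{a\in A}\{L^a\phi(x)-q\phi(x)+f(x,a)\}\ge0,\qquad x\in\mathbb R^n.$$
It *solves the HJB equation* if equality holds everywhere.

For $0<r\le p$, we measure the noise of a policy by
$$N_T^r:=\Big(\int_0^T\Big(\|\sigma_t\|^2+\int|y|^2\nu_t(dy)\Big)dt\Big)^{r/2}+\int_0^T\!\!\int_{|y|>1}|y|^r\,\nu_t(dy)\,dt,$$
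and introduce the condition

**(N$_r$)** $\ \mathbb EN_T^r<\infty$ for every $T<\infty$.

Let $V_r(x)$ be the infimum of $J^\alpha(x)$ over policies satisfying (N$_r$). It is nondecreasing in $r$. For $r\ge2$, condition (H3) of [7] with exponent $r$ consists of (N$_r$) together with $\int_0^T|\mu_t|\,dt\in L^{r/2}$.

**Definition 3.2.** A policy *has all moments below $p$* if, for every $0<r<p$,
$$\mathbb E\Big[N_\infty^r+\Big(\int_0^\infty|\mu_t|\,dt\Big)^r+\sup_{t\ge0}|X_t|^r\Big]<\infty.$$

## 4. Verification theorems

The substance of a verification theorem is the inequality $\phi\le J^\alpha$. Once it is known on a class of policies, any member of the class with cost $\phi(x)$ is optimal in it.

**Theorem 4.1 (No condition on the drift).** *Assume* (C) *and let $\phi$ be a subsolution. If a policy has finite cost and satisfies* (N$_p$)*, then $\mathbb E\sup_{t\le T}\phi(X_t)<\infty$ for every $T$. Moreover, $\phi\le V_p$.*

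**Theorem 4.2 (Continuous scalar processes).** *Assume* (C)*, let $n=1$, and suppose that there are no jumps. Then:*

*i) every subsolution satisfies $\phi\le V_1$;*

*ii) $V_1=V_p$.*

*There is such a problem in which both statements fail when $V_1$ is replaced by $V_r$, for any $r<1$.*

## 5. Examples and the critical exponent

### 5.1. Example 1 (Jumps on the line)

Let $n=1$ and $f(x,a)=(1+q)|x|^p$. Let $A$ consist of the triplets $(0,\nu,\int y\,\nu(dy))$ for which $\nu$ has finite support and
$$\int\big(|x+y|^p-|x|^p\big)\nu(dy)\ge-|x|^p\qquad\text{for all }x\in\mathbb R.\tag{5.1}$$

**Theorem 5.1.** *In this problem, the following holds.*

*i) The function $|x|^p$ solves the HJB equation and equals $V_p$. The value $V_p$ is attained by jumping to the origin at unit rate.*

*ii) Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(t)=o(t^p)$ as $t\to\infty$. For every $x$ and every $\delta>0$ there is a policy with all moments below $p$ such that $\mathbb E\Phi(\sup_t|X_t|)<\infty$ and $J^\alpha(x)\le\delta$.*

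*In particular, $V_r\equiv0$ for all $r<p$.*

### 5.2. Example 2 (Continuous processes in the plane)

Fix a large integer $k_0$, depending only on $p$. Set $R_{k_0}:=1$ and
$$\rho_k:=\exp\Big(\frac{2k+2k^{2/3}}{p-1}\Big),\qquad R_{k+1}:=\rho_kR_k,\qquad\eta_k:=\frac{1+k^{-1/2}}{2k}.\tag{5.2}$$
Let $a(\zeta,s,m)$ be the action corresponding to
$$dX=(1,\zeta)^T(dW-s\,dt)+(0,m)^Tdt.$$
For $k\ge k_0$, the *actions of level $k$* are
$$\mathsf P_k(\zeta):=a\big(5k+\zeta,\,0,\,1/R_k\big),\quad\zeta\in[2,4],\qquad\mathsf D_k:=a\big(5k+5,\,1/R_k,\,\eta_k/R_k\big).$$
Let $\mathsf U$ be the pure drift $(0,1)^T$. The set $A$ consists of all these actions run at arbitrary speeds $v\ge0$, that is, with $(\sigma,\mu)$ replaced by $(\sqrt v\,\sigma,v\mu)$.

**Theorem 5.2.** *For this action set and $f(x,a)=|x|^p$, there is a point $x^*\in\mathbb R^2$ with the following properties.*

*i) There is $\phi\in C^\infty(\mathbb R^2)$ with $0\le q\phi\le|x|^p$, $\phi(x^*)>0$, and $L^a\phi\ge0$ for all $a\in A$.*

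*ii) For every $\delta>0$ there is a policy with all moments below $p$ and $J^\alpha(x^*)\le\delta$.*

*In particular, $V_r(x^*)=0<\phi(x^*)\le V_p(x^*)$ for all $r<p$.*

**Remarks 5.3.**

i) The mechanism is as follows. At level $k$ the state moves along a parabola, with a martingale as first coordinate, until that coordinate reaches $0$ or $R_k$. In the second case $\mathsf D_k$ brings the coordinate back to $0$, except with probability about $e^{-2k}$, when the state passes to the next level. The subsolution gains nearly the reciprocal factor $e^{2k}$ within the level. Matching these two rates is what brings the exponent up to $p$.

ii) If the cost is lowered to $f=q\phi$, then $\phi$ solves the HJB equation exactly, the infimum being attained at speed zero. Every policy of finite cost then satisfies the transversality condition $\liminf_t e^{-qt}\mathbb E\phi(X_t)=0$. Yet the inequality $\phi\le J^\alpha$ fails for the same policies. This lowered cost does not satisfy (C).

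iii) The set of pairs $(\sigma,\mu)$ can be made open. The function $\phi$ constructed below has first and second derivatives bounded by $C|x|^p$. A small multiple of it therefore remains a subsolution if we admit every $(\sigma,\mu)$ for which $(\sigma\sigma^T,\mu)$ is at distance less than $1$ from that of an action in $A$.

Adding idle coordinates extends Theorem 5.2 to every $n\ge2$. The four theorems thus give a complete classification.

**Corollary 5.4.** *Fix $n\ge1$. Consider either all problems satisfying* (C)*, or all such problems without jumps. Put*
$$r_*:=\begin{cases}1&\text{if } n=1\text{ and there are no jumps},\\ p&\text{otherwise}.\end{cases}$$
*For $0<r\le p$, the following are equivalent:*

*i) in every problem of the class, every subsolution satisfies $\phi\le V_r$;*

*ii) in every problem of the class, $V_r=V_p$;*

*iii) $r\ge r_*$.*

## 6. Possible extensions

We do not know whether the Orlicz statement of Theorem 5.1 has a counterpart for continuous planar processes. For the cost $|x|^p$, Example 2 supplies a smooth subsolution. We have not constructed a planar example without jumps that has both property (C) and a classical solution of the HJB equation. Finally, Corollary 5.4 concerns the worst action set in each class, and a particular action set may have a smaller critical exponent.

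## Appendix A. Proofs of results in Section 4

### A.1. Preliminary results

We use the Burkholder–Davis–Gundy inequalities and their version for compensated jump measures [13]. For $p\ge2$, these bound $\mathbb E(M_T^*)^p$ by a constant multiple of
$$\mathbb E\Big[(\operatorname{Tr}\langle M\rangle_T)^{p/2}+\int_0^T\!\!\int|y|^p\,\nu_t(dy)\,dt\Big].$$
Consequently, with $C$ depending only on $n$ and $p$,
$$\mathbb E(M_T^*)^p\le C(1+\mathbb EN_T^p).\tag{A.1}$$

Consider a policy of finite cost. By (C), $\mathbb E\int_0^\infty e^{-qt}w(X_t,\alpha_t)\,dt<\infty$. Hence
$$I_T:=\int_0^Tw(X_t,\alpha_t)\,dt$$
is integrable for each $T$, and there are times $T_j\to\infty$ with
$$\mathbb E|X_{T_j}|^p<\infty,\qquad e^{-qT_j}\,\mathbb E|X_{T_j}|^p\to0.\tag{A.2}$$

Let $\phi$ be a subsolution. By Itô's formula, $\int_0^te^{-qs}f(X_s,\alpha_s)\,ds+e^{-qt}\phi(X_t)$ is a local submartingale. If $\tau$ is a stopping time with $\mathbb E\sup_{t\le T\wedge\tau}\phi(X_t)<\infty$, dominated convergence gives
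$$\phi(x)\le J^\alpha(x)+e^{-qT}\mathbb E\phi(X_T)+\mathbb E[\phi(X_\tau);\,\tau\le T].\tag{A.3}$$
Apart from (A.3), we use only the following properties, which every subsolution has with $K'=K$:
$$\phi\in C^2,\qquad0\le\phi\le C(1+|x|^p),\qquad L^a\phi(x)\ge-K'w(x,a)\quad\text{for all }x,a.\tag{A.4}$$

### A.2. Proof of Theorem 4.1

Take $T=T_j$. Fix $s\le T$ and a sample point $\omega$ outside a null set. We replay the deterministic action path $t\mapsto\alpha_t(\omega)$ with fresh noise.

On an auxiliary space, with expectation $\mathbb E'$, let $(M'_t)_{s\le t\le T}$ be a centred process with independent increments, $M'_s=0$, and differential characteristics $(\sigma_t\sigma_t^T(\omega),\nu_t(\omega))$; see [8, Chapter II]. Put
$$X'_t:=X_s(\omega)+\int_s^t\mu_u(\omega)\,du+M'_t=X_t(\omega)-\big(M_t(\omega)-M_s(\omega)\big)+M'_t.$$
By (A.1), $\mathbb E'\sup_t|M'_t|^p\le C(1+N_T^p(\omega))<\infty$. So $\sup_t\phi(X'_t)$ is integrable on the auxiliary space, and Itô's formula together with (A.4) gives
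$$\phi(X_s(\omega))\le\mathbb E'\Big[\phi(X'_T)+K'\int_s^Tw(X'_t,\alpha_t(\omega))\,dt\Big].$$
Now $|X'_t|\le|X_t(\omega)|+2M_T^*(\omega)+|M'_t|$. We obtain, with $C$ independent of $s$ and $\omega$,
$$\phi(X_s)\le C\big(1+|X_T|^p+I_T+(M_T^*)^p+N_T^p\big).$$
The right-hand side does not depend on $s$. It is integrable by (N$_p$), (A.1) and (A.2). Since $T_j\to\infty$, the first assertion follows. For the second, use (A.3) with $\tau=\infty$ and $T=T_j\to\infty$. ∎

### A.3. Proof of Theorem 4.2

In this subsection $n=1$ and $\nu=0$. The first lemma shows that, if $\phi$ increases, any inward drift must be paid for by the running cost, apart from an integrable multiple of $\sigma^2$.

**Lemma A.1.** *Let $\phi$ satisfy* (A.4)*. Let $R\ge1$ and suppose that*
$$g=g_R:=\frac{\phi(2R)-\phi(0)}{2R}>0.$$
*Then there is a Borel function $\beta\ge0$ on $[R,\infty)$ with $\int_R^\infty\beta\le p$ and*
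$$\mu+\tfrac12\sigma^2\beta(z)\ge-\frac{2^pK'}{g}\,w(z,a)\qquad\text{for all }z\ge R,\ a\in A.\tag{A.5}$$

*Proof.* Write $G=\phi'$. Choose $x_0\in(0,2R)$ with $G(x_0)=g$, and let $x_1:=\inf\{x\ge x_0:G'(x)\le0\}\in[x_0,\infty]$. Then $G$ increases between $x_0$ and $x_1$. For finite $x\in[x_0,x_1]$, define
$$Z(x):=R+\int_{x_0}^x\big(g/G(u)\big)^{1/p}du.$$
If $x_1=\infty$, then $\phi$ is convex on $[x_0,\infty)$. In that case $G(x)\le\phi(2x)/x\le Cx^{p-1}$ for large $x$, and so $Z(x)\to\infty$.

Let $z=Z(x)$. Monotonicity of $G$ gives
$$x\le2R+(z-R)\big(G(x)/g\big)^{1/p}\le2z\big(G(x)/g\big)^{1/p}.$$
Hence $w(x,a)\le2^p(G(x)/g)\,w(z,a)$. Dividing the inequality in (A.4) by $G(x)$ yields
$$\mu+\tfrac12\sigma^2\frac{G'(x)}{G(x)}\ge-\frac{2^pK'}g\,w(Z(x),a).\tag{A.6}$$

Put $\beta(Z(x)):=G'(x)/G(x)$ for $x_0\le x<x_1$. If $x_1<\infty$, put $\beta:=0$ on $[Z(x_1),\infty)$. On that half-line, (A.5) follows from (A.6) at $x_1$, because $G'(x_1)\le0$ and $w(\cdot,a)$ increases on $[0,\infty)$. Finally,
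$$\int_R^\infty\beta(z)\,dz=g^{1/p}\int_{x_0}^{x_1}G'\,G^{-1-1/p}\,dx\le p.\qquad∎$$

**Lemma A.2.** *Let $\phi$ satisfy* (A.4)*. Take a policy of finite cost satisfying* (N$_1$)*, and a time $T$ with $\mathbb E|X_T|^p<\infty$. Put $\tau_R:=\inf\{t:|X_t|\ge2R\}$. Then*
$$\mathbb E[\phi(X_{\tau_R});\,\tau_R\le T]\to0\qquad\text{as }R\to\infty.$$

*Proof.* Let $S:=\sup_{t\le T}X_t$. By reflection, it is enough to prove that $\phi(2R)\,\mathbb P(S\ge2R)\to0$. This is clear along those $R$ with $g_R\le0$. We may therefore assume that $g_{R_0}>0$ for some $R_0\ge1$.

*Step 1: $S^+$ is integrable.* Let $\beta$ be given by Lemma A.1 for $R_0$, and put $\ell:=S/2$. Suppose that $\ell\ge\max(2R_0,X_T)$. Then there is a time interval in $[0,T]$ during which $X$ descends from $2\ell$ to $\ell$ without going below $\ell$. There is also $z\in[\ell/2,\ell]$ with $\beta(z)\le2p/\ell$. Integrating (A.5), with this $z$, over that interval gives
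$$\ell\le2M_T^*+\frac p\ell\langle M\rangle_T+CI_T.$$
Hence $\ell\le2M_T^*+CI_T+(p\langle M\rangle_T)^{1/2}$. This bound is integrable by (N$_1$) and the Davis inequality. As $X_T$ is also integrable, $\mathbb ES^+<\infty$.

*Step 2: the tail estimate.* Take any $R\ge1$ with $g=g_R>0$, and the corresponding $\beta$. Define $\theta:=0$ on $(-\infty,R]$ and
$$\theta(z):=\int_R^z\exp\Big(\int_R^u\beta\Big)du,\qquad z>R.$$
The function $\theta$ is convex, and $(z-R)^+\le\theta(z)\le e^p(z-R)^+$. Its second derivative is $\delta_R+\theta'\beta\,\mathbf 1_{(R,\infty)}dz$. By the Itô–Tanaka and occupation formulae and (A.5),
$$Y_t:=g\,\theta(X_t)+(2e)^pK'\int_0^t\mathbf 1_{\{X_s>R\}}\,w(X_s,\alpha_s)\,ds$$
is a nonnegative local submartingale. By Step 1 it is a submartingale on $[0,T]$. Doob's inequality and the bound $g\le CR^{p-1}$ give
$$gR\,\mathbb P(S\ge2R)\le\mathbb EY_T\le C\,\mathbb E\Big[|X_T|^p\mathbf 1_{\{X_T>R\}}+\int_0^T\mathbf 1_{\{X_s>R\}}\,w(X_s,\alpha_s)\,ds\Big],$$
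with $C$ independent of $R$. The right-hand side tends to zero, and $\phi(2R)=\phi(0)+2gR$. ∎

*Proof of Theorem 4.2.* i) Apply (A.3) with $\tau=\tau_R$ and $T=T_j$. Let $R\to\infty$ using Lemma A.2, and then let $j\to\infty$.

ii) Let $\Lambda(x)$ be the infimum of $\mathbb E\int_0^\infty e^{-qt}w(X_t,\alpha_t)\,dt$ over policies started at $x$ that use finitely many actions. A constant action $a_0$ shows that $\Lambda\le C(1+|x|^p)$. Since $w(x+y,a)\le(1+|y|)^pw(x,a)$, translating trajectories gives
$$\Lambda(x+y)\le(1+|y|)^p\Lambda(x).\tag{A.7}$$
It also shows that a nearly optimal policy remains nearly optimal under small translations.

Let $B_t=\mu t+\sigma W_t$ correspond to an action $a$. Then
$$\Lambda(x)\le\mathbb E\int_0^tw(x+B_s,a)\,ds+\mathbb E\Lambda(x+B_t).$$
To see this, use $a$ until time $t$. If the state is then in a large bounded interval, continue with one of finitely many translated nearly optimal policies. Otherwise continue with $a_0$.

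Let $\phi:=\Lambda*\chi$, where $\chi$ is a smooth probability density supported in $[-1,1]$. Convolving the last inequality, dividing by $t$ and letting $t\downarrow0$ gives $L^a\phi\ge-2^pw$. Thus $\phi$ satisfies (A.4). Also $\Lambda\le2^p\phi$, by (A.7).

Now take a policy of finite cost satisfying (N$_1$), and let $T=T_j$. Follow the policy until the first of three times: $\tau_R$, $T$, and the time when $\langle M\rangle$ reaches a level $m$. In the first case, continue from $\pm2R$ with a policy that uses finitely many actions and is within $1$ of $\Lambda$. In the other cases, continue with $a_0$. The new policy satisfies (N$_p$), and its cost is at most
$$J^\alpha(x)+K\,\mathbb E[2^p\phi(X_{\tau_R})+1;\,\tau_R\le T]+CR^p\,\mathbb P(\langle M\rangle_T\ge m)+Ce^{-qT}(1+\mathbb E|X_T|^p).$$
Let $m\to\infty$, then $R\to\infty$, and then $j\to\infty$. Lemma A.2 and (A.2) give $V_p\le V_1$. The reverse inequality is immediate.

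The last assertion is the classical doubling example. Take $A=\{(\sigma,0,0):\sigma\in\mathbb R\}$ and $f=|x|^p$. Then $|x|^p/q$ solves the HJB equation, and equals $V_p$ by Theorem 4.1. From $x>0$, use $\sigma_t^2=(1+X_t^{p+2})/\delta$ until $X$ hits zero, and $\sigma=0$ afterwards. The process is a time-changed Brownian motion absorbed at zero, and its cost is at most
$$\delta\int_0^\infty\frac{2(x\wedge y)\,y^p}{1+y^{p+2}}\,dy\le Cx\delta.$$
Its total quadratic variation is a Brownian first passage time, which has all moments of order below $1/2$. Hence $V_r(x)=0$ for $r<1$. ∎

## Appendix B. Proofs of results in Section 5

### B.1. Proof of Theorem 5.1

i) Condition (5.1) says exactly that $|x|^p$ is a subsolution. Every unit point mass satisfies (5.1). Equality holds at $x\neq0$ for $\nu=\delta_{-x}$, and at $x=0$ for $\nu=0$. Jumping to the origin at unit rate satisfies (N$_p$) and costs $|x|^p$. Theorem 4.1 completes the proof.

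ii) *The actions.* Let $\lambda\ge1$, $R>0$ and $Y\ge p\lambda R$, and suppose that $\eta:=\lambda(p\lambda R/Y)^p\le1$. We claim that $\lambda\delta_{-R}+\eta\delta_Y$ satisfies (5.1), that is,
$$\lambda|x-R|^p+\eta|x+Y|^p\ge(\lambda+\eta-1)|x|^p.$$

- For $x\le0$, use $|x-R|\ge|x|$ and $\eta\le1$.
- For $0\le x\le p\lambda R$, we have $\eta(x+Y)^p\ge\eta x^p+\eta Y^p\ge(\eta+\lambda)x^p$.
- For $x\ge p\lambda R$, Bernoulli's inequality gives $\lambda(x-R)^p\ge(\lambda-1)x^p$, while $\eta(x+Y)^p\ge\eta x^p$.

*The policy.* The case $x=0$ is trivial, so by symmetry assume $x>0$. We may take $\delta\le1$. The sequences in this proof are unrelated to (5.2). Define recursively
$$u_0:=x^p,\qquad\lambda_k:=2^k(1+u_k)/\delta,\qquad u_{k+1}:=(2p\lambda_k)^pu_k.$$
Put $R_0:=x$. Given $R_k$, write
$$\ell_k:=p\lambda_kR_k,\qquad Y_k:=R_{k+1}-R_k,\qquad\eta_k:=\lambda_k(\ell_k/Y_k)^p,$$
and choose $R_{k+1}$ so large that
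$$Y_k\ge\ell_k,\qquad\eta_k\le1,\qquad R_{k+1}\ge\lambda_{k+1}^{k+1},\qquad u_{k+1}\Phi(R_{k+1})\le2^{-k}R_{k+1}^p.$$
This is possible because $u_{k+1}$ and $\lambda_{k+1}$ do not depend on the radii.

At $R_k$ use $\nu_k:=\lambda_k\delta_{-R_k}+\eta_k\delta_{Y_k}$, and at $0$ use $\nu=0$. From $R_k$ the process jumps either to $0$ or to $R_{k+1}$. Let $\pi_k$ be the probability of visiting $R_k$. Since $Y_k\ge R_{k+1}/2$,
$$\pi_{k+1}\le\pi_k\,\eta_k/\lambda_k\le\pi_k\,(2p\lambda_kR_k/R_{k+1})^p.$$
Therefore $\pi_k\le u_kR_k^{-p}\to0$, and the process reaches $0$ after finitely many jumps. Moreover,
$$J^\alpha(x)\le(1+q)\sum_k\frac{\pi_kR_k^p}{\lambda_k}\le2(1+q)\delta,\qquad\mathbb E\Phi\big(\sup_t|X_t|\big)\le\sum_k\pi_k\Phi(R_k)<\infty.$$

*The moments.* Let $1\le r<p$. For $0<s\le p$ we have $\int|y|^s\nu_k(dy)\le2\lambda_k\ell_k^s$. The holding time at $R_k$ is exponential with rate at least $\lambda_k$. So the contributions of this visit to $\int|\mu_t|\,dt$, $(N_\infty^r)^{1/r}$ and $\sup_t|X_t|$ have $L^r$ norm at most
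$$C\pi_k^{1/r}\ell_k\le C\lambda_k^2R_k^{1-p/r}.$$
These bounds are summable, because $R_k\ge\lambda_k^k$ and $\lambda_k\ge2^k$ for $k\ge1$. By Minkowski's inequality the policy has all moments below $p$. Since $\delta$ was arbitrary, the proof is complete. ∎

### B.2. Proof of Theorem 5.2 i): the subsolution

All inequalities below that hold for large $k$ are secured by the choice of $k_0$. In particular, $\rho_k\ge k^4$ for $k\ge k_0-1$. The *level $k$ coordinates* of $x=(x_1,x_2)$ are
$$b:=\frac{x_1}{R_k},\qquad y:=\frac{x_2-5kx_1}{R_k},\qquad z:=y-5b.$$
The first two level $k+1$ coordinates of the same point are
$$(b',y')=(b/\rho_k,\ z/\rho_k).\tag{B.1}$$
Let $x^*$ be the point with level $k_0$ coordinates $(b,y)=(1/k_0,2/k_0)$.

We construct one exponential function for each level and then glue these functions together. For $\gamma\in[0,6]$, put
$$\kappa_k(\gamma):=\min\Big\{\frac k2,\ \ 2+k\operatorname{dist}(\gamma,[2,4])^2,\ \ \frac{k^{-1/2}+(k(5-\gamma)-1)^2}{k}\Big\}>0.\tag{B.2}$$
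Let $B_k:=\int_0^6d\gamma/\kappa_k(\gamma)$. Define a convex $C^{1,1}$ function $\Gamma_k$ by three requirements:

- $\Gamma_k=0$ on $(-\infty,0]$;
- on $[0,B_k]$, $\Gamma_k'$ is the inverse of $\gamma\mapsto\int_0^\gamma du/\kappa_k(u)$;
- $\Gamma_k'=6$ on $[B_k,\infty)$.

Thus $0\le\Gamma_k''\le\kappa_k(\Gamma_k')$ a.e., and $0\le\Gamma_k(b)\le kb^2/4$. In level $k$ coordinates, set
$$H_k(b):=5b-\Gamma_k(b),\qquad\mathcal E_k(x):=e^{k(y-\Gamma_k(b))}=e^{k(z+H_k(b))}.$$

**Lemma B.1.** *For all $k\ge k_0$ and $a\in A$, we have $L^a\mathcal E_k\ge0$ almost everywhere.*

*Proof.* The speed does not affect the sign, and the claim is clear for $\mathsf U$. For $a=a(\zeta,s,m)$, write $\gamma=\Gamma_k'(b)$ and $\omega=k(\zeta-5k-\gamma)$. Differentiation gives
$$R_k^2\,\frac{L^a\mathcal E_k}{\mathcal E_k}\ge\frac{\omega^2}2-R_ks\,\omega+kR_km-\frac k2\kappa_k(\gamma)=:Q.$$

*Case 1: $a=\mathsf P_k(\zeta')$.* Here $Q=\frac k2\big(k(\zeta'-\gamma)^2+2-\kappa_k(\gamma)\big)$. This is nonnegative by the second entry in (B.2).

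*Case 2: $a=\mathsf D_k$.* Here $\omega=k(5-\gamma)$ and $Q=\frac12\big((\omega-1)^2+k^{-1/2}-k\kappa_k(\gamma)\big)$. This is nonnegative by the third entry.

*Case 3: $a$ has level $j>k$.* Then $\zeta-5k\ge7$, so $\omega\ge k$. Also $0\le R_ks\le1$ and $m\ge0$. Hence $Q\ge k^2/2-k-k^2/4\ge0$.

*Case 4: $a$ has level $j<k$.* Then $\zeta\le5k$, so $\omega\le0$. Also $s\ge0$ and $m\ge1/(2kR_j)$. Hence $Q\ge\rho_{k-1}/2-k^2/4\ge0$. ∎

**Lemma B.2.** *For $k\ge k_0$, we have $3+k\max H_k\le2k+k^{2/3}$. Moreover, $H_k(b)\le-1$ whenever $|b|\ge k$.*

*Proof.* The maximum of $H_k$ is attained where $\Gamma_k'=5$. Hence
$$\max H_k=\int_0^5\frac{5-\gamma}{\kappa_k(\gamma)}\,d\gamma.$$
Bound $1/\kappa_k$ by the sum of the reciprocals of the three entries in (B.2). The first contributes $25/k$ to the integral. The second contributes at most
$$\int_2^4\frac{5-\gamma}2\,d\gamma+5\int_{\mathbb R}\frac{dt}{2+kt^2}=2+\frac{5\pi}{\sqrt{2k}}.$$
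The third contributes
$$\frac1k\int_0^{5k}\frac{t\,dt}{k^{-1/2}+(t-1)^2}\le\frac{\pi k^{1/4}+C\log k}k.$$
Thus $k\max H_k\le2k+O(\sqrt k)$. This proves the first claim, and shows that $\max H_k\le3$.

In the same way, $B_k\le12/k+1+\pi/\sqrt{2k}+\pi k^{1/4}\le k-4$. The second claim follows, since $H_k'=-1$ on $[B_k,\infty)$ and $H_k(b)=5b$ for $b\le0$. ∎

Define weights by $d_{k_0}:=1$ and
$$d_{k+1}:=d_k\,\rho_k\,e^{2k+k^{2/3}}=d_k\,\rho_k^p\,e^{-k^{2/3}}.$$
With $z$ denoting the level $k$ coordinate, put
$$h_k:=d_k\big(\mathcal E_k-1-1/\rho_{k-1}\big),\qquad\psi_k:=h_k^+\,\mathbf 1_{\{kz<3\}},\qquad\psi:=\sup_{k\ge k_0}\psi_k.$$
Let $F_k$ be the closure of $\{\psi_k>0\}$.

*Step 1: growth.* On $F_k$ we have $z+H_k(b)>0$ and $z\le3/k$. By Lemma B.2,
$$|b|\le k\quad\text{and}\quad\mathcal E_k\le e^{2k+k^{2/3}}\qquad\text{on }F_k.\tag{B.3}$$
On $F_k$ we also have $ky\ge\log(1+1/\rho_{k-1})\ge1/(2\rho_{k-1})$. Therefore
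$$|x|\ge\frac{R_k}{2k(1+5k)\rho_{k-1}}\ge R_{k+1}e^{-Ck}\qquad\text{on }F_k.$$
Since $\log R_k\sim k^2/(p-1)$, the sets $F_k$ form a locally finite family and avoid a neighbourhood of the origin. On $F_k$,
$$\psi_k\le d_{k+1}=R_{k+1}^p\exp\Big(-\sum_{j=k_0}^kj^{2/3}\Big)\le|x|^p\exp\Big(Ck-\sum_{j=k_0}^kj^{2/3}\Big).$$
The last exponential is bounded in $k$. Hence $\psi\le C|x|^p$.

*Step 2: the cut-off lines do not affect the supremum.* Let $x\in F_k$ satisfy $kz=3$. By (B.1) and (B.3), its level $k+1$ coordinates satisfy
$$(k+1)z'\le\frac{(k+1)(1+5k)}{\rho_k}<3$$
and
$$(k+1)\big(y'-\Gamma_{k+1}(b')\big)\ge\frac3{\rho_k}-\frac{(k+1)^2k^2}{4\rho_k^2}\ge\frac2{\rho_k}.$$
It follows that
$$\psi_{k+1}(x)=h_{k+1}(x)\ge d_{k+1}/\rho_k=d_k\,e^{2k+k^{2/3}}>h_k^+(x).$$
By continuity of $h_k$ and $h_{k+1}$, we have $\psi_{k+1}=h_{k+1}>\psi_k$ near $x$.

Consequently, near any point $x$, the function $\psi$ is the maximum of $0$ and finitely many of the $h_k$, namely those for which $x\in F_k$ and $kz<3$. In particular, $\psi$ is continuous.

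*Step 3: smoothing.* Fix $a\in A$. Each $h_k$ belongs to $W^{2,\infty}_{\rm loc}$ and satisfies $L^ah_k\ge0$ a.e., by Lemma B.1. By the chain rule, the same holds for any smooth convex function of finitely many $h_k$ that is nondecreasing in each argument. Approximating the maximum uniformly by such functions, we deduce from Step 2 that $L^a\psi\ge0$ in the sense of distributions.

Let $\chi$ be a smooth probability density supported in a sufficiently small ball about the origin. Since $L^a$ has constant coefficients, $L^a(\psi*\chi)\ge0$. By Step 1, $\psi*\chi$ vanishes near the origin, and it is bounded by $C|x|^p$ together with its first and second derivatives.

At $x^*$ we have $z=-3/k_0$ and $\log\mathcal E_{k_0}\ge2-1/4$. So $\psi(x^*)>0$, and hence $\psi*\chi(x^*)>0$. A small positive multiple of $\psi*\chi$ is the required function $\phi$. ∎

### B.3. Proof of Theorem 5.2 ii): the policy

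*Step 1: construction.* The policy proceeds in stages $k=k_0,k_0+1,\dots$. Stage $k$ begins at a point whose level $k$ coordinates satisfy
$$0<b\le1,\qquad-1\le y\le2b.\tag{B.4}$$
This holds for $x^*$ at level $k_0$. Each stage consists of at most three phases.

(a) Use $\mathsf P_k(2+2b)$ at speed $R_k^2$ until $b\in\{0,1\}$. Then
$$db=dW,\qquad dy=(2+2b)\,dW+dt.$$
So $y-2b-b^2$ is constant, with value in $[-4,0]$. If the phase ends with $b=0$, go to (c). If it ends with $b=1$, then $z\in[-6,-2]$; go to (b).

(b) Use $\mathsf D_k$ at speed $R_k^2$ until $b\in\{0,\rho_k\}$ or $z=0$. Then
$$db=dW-dt,\qquad dz=\eta_k\,dt.$$
The phase lasts at most $6/\eta_k\le12k$ units of time. If it ends with $b=0$, go to (c). Otherwise it ends with $0<b\le\rho_k$ and $z\in[-6,0]$. By (B.1), condition (B.4) then holds at level $k+1$, and stage $k+1$ begins.

(c) Here $b=0$ and $y\in[-6,0]$. Use $\mathsf U$ at speed $R_k$, so that $dy=dt$, until the origin is reached. Use speed zero ever after.

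*Step 2: the probability of reaching stage $k$.* Let $\xi_k$ be the initial value of $b$ in stage $k$, with $\xi_k:=0$ if that stage is never reached. Since $b$ is a bounded martingale in phase (a), phase (b) of stage $k$ takes place with probability $\mathbb E\xi_k$.

Condition on the history up to the start of that phase, restart the clock, and let $\tau$ be its duration. Then $e^{b_t+t/2}$ is a martingale started at $e$, and $\tau$ is bounded. We claim that
$$b_\tau\le e^{-1/\eta_k}\,e^{b_\tau+\tau/2}.$$
This is trivial if $b_\tau=0$. If $z_\tau=0$, it holds because $\tau\ge2/\eta_k$. If $b_\tau=\rho_k$, it holds because $\rho_k-\log\rho_k\ge2k\ge1/\eta_k$.

The conditional mean of $b_\tau$ is therefore at most $e^{1-1/\eta_k}$. Since $1/\eta_k\ge2k-2\sqrt k$, (5.2) gives
$$\mathbb E\xi_{k+1}\le\rho_k^{-1}e^{1-2k+2\sqrt k}\,\mathbb E\xi_k\le\rho_k^{-p}e^{3k^{2/3}}\,\mathbb E\xi_k.$$
Hence $\mathbb E\xi_k\le R_k^{-p}e^{3k^{5/3}}$. Recall that $\log R_k\sim k^2/(p-1)$ and $\log\rho_k=O(k)$. As $k\to\infty$, we obtain
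$$\mathbb P(\text{stage }k\text{ is reached})\le\mathbb E\xi_{k-1}\le R_k^{-p+o(1)}.\tag{B.5}$$
Almost surely, there are finitely many stages and the origin is reached in finite time. In particular, we have defined a càdlàg policy.

*Step 3: moments.* During stage $k$ we have $|X_t|\le CkR_{k+1}$ and $|\mu_t|+\|\sigma_t\|\le CkR_k$. The duration of the stage is at most $12k+6$ plus a Brownian exit time from $(0,1)$. The moments of this exit time are bounded uniformly in the starting point.

Let $1\le r<p$. By (B.5), the contributions of stage $k$ to
$$\int|\mu_t|\,dt,\qquad\Big(\int\|\sigma_t\|^2dt\Big)^{1/2},\qquad\sup_t|X_t|$$
have $L^r$ norm at most $R_k^{1-p/r+o(1)}$. These bounds are summable, so the policy has all moments below $p$.

*Step 4: cost.* Multiply all speeds in stage $k$ by a constant $v_k\ge1$. This time change leaves the three quantities in Step 3 unaltered, and divides the duration of the stage by $v_k$. The expected cost of stage $k$ is then at most $Ck(kR_{k+1})^p/v_k$, and no cost accrues at the origin. Choose $v_k$ so that this bound is at most $2^{-k}\delta$. Then $J^\alpha(x^*)\le\delta$.

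It follows that $V_r(x^*)=0$ for every $r<p$. By part i), $\phi$ is a subsolution, so Theorem 4.1 gives $V_p(x^*)\ge\phi(x^*)>0$. ∎
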